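# Uniform Pricing and Allocation with Fulfillment Cost: NP-Hardness and Sharp Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization problem underlying the online pricing and allocation model of Xu, Wang, Wang and Jiang. A seller posts one price to $n$ demand classes and serves them from $m$ supply nodes through a transportation LP. Their algorithm, OCSAA, reaches accuracy $\xi$ with $O(1/\xi)$ linear programs, and the complexity of exact optimization is left undecided. We prove that finding the optimal price is NP-hard. We reduce the dependence on accuracy to $\xi^{-1/2}$ and show that this exponent is optimal under the Strong Exponential Time Hypothesis. For noiseless demand, box inventory and fixed $n$, we also prove that the largest possible number of strict local optima in price is $\Theta(m^{n-1})$. All lower bounds hold when inventory is free and every class has the same known demand $1-p$.

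## 1 Introduction

Choosing a single price for linear demand looks like an easy problem. With constant marginal cost it has a closed-form solution. With several capacitated warehouses, each candidate price can still be evaluated by one transportation LP, and only a one-dimensional search remains.

Xu et al. [1] build their learning algorithm on such a search. They show by example that the objective is non-convex, and they implement each optimistic step by solving an LP at every point of a price grid. They make no claim that the step can be solved exactly in polynomial time. This leaves two questions: how non-convex can the objective be, and how much of the grid is necessary?

We answer both with one construction. A transportation network can be designed so that its dual variables read off the digits of the posted price, one demand class per digit. Further supply nodes then test those digits against a Boolean formula.

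The difficulty is that the model offers no way to send the price to a chosen part of the network. A price change moves every demand and every margin at once. Our construction uses this common movement to extract the digits, and a telescoping identity cancels its effect on profit exactly.

**Main results.**

1. **Sharp non-convexity.** Identical demand curves can produce $\lfloor m/(2n^2)\rfloor^{n-1}$ isolated, globally optimal prices. The exponent $n-1$ is best possible for noiseless box instances, even when all strict local optima are counted.
2. **Hardness of exact optimization.** Optimal uniform pricing is NP-hard, and so is the lower-confidence step of OCSAA. Under the Exponential Time Hypothesis, the exponent of any exact algorithm must grow linearly in $n$, which matches an enumeration algorithm.
3. **Optimal dependence on accuracy.** The lower-confidence step can be solved in time $\mathrm{poly}(\text{size},\log(1/\xi))\cdot\xi^{-1/2}$. Under the Strong Exponential Time Hypothesis, no smaller exponent is possible.

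Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the faster oracle. Section 5 states the lower bounds and their ingredients, and Section 6 discusses scope. Complete proofs are in Appendix A.

## 2 Related Work

**Parametric flows.** Zadeh [2] constructed networks whose minimum-cost curve has exponentially many breakpoints. Disser and Skutella [3] perturbed two copies of a counting network to encode Partition. They deduced that it is NP-hard to decide whether a parametric flow ever uses a given arc. We borrow the idea of comparing two perturbed counters. In their networks the parameter acts at one source and one sink. Here it acts at every demand class and also in the objective, so we need a different counter.

**Low-rank non-convex programs.** Quadratic programming with one negative eigenvalue is NP-hard over general polytopes [4,5], and even over a box [6]. These reductions design the constraint matrix or the quadratic form, both of which the pricing model prescribes. Such hardness does not automatically pass to networks. For example, Del Pia [8] records the complexity of concave-cost flow with a fixed number of nonlinear arcs as unknown. Our faster oracle adapts the method of Vavasis [7]. The additional steps are absorbing the confidence bonus and removing demand clipping.

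**Digits of a scalar.** Sugishita and Carvalho [9] prove hardness of bilevel linear and bilevel pricing problems with one leader variable, by extracting its ternary digits in a general follower LP. Our telescoping approximation of a parabola is related in spirit to Yarotsky's sawtooth expansion [10].

| Work | Setting | Conclusion |
|---|---|---|
| [1] | Uniform price, transportation recourse | Non-convex; $O(1/\xi)$ LPs suffice |
| [2,3] | Parametric source–sink flow | Exponentially many breakpoints; arc usage is NP-hard |
| [4–6,9] | Designed constraints or quadratic form | NP-hard |
| This paper | Model of [1], identical known demands | NP-hard; $\Theta(m^{n-1})$ optima; accuracy exponent $1/2$ |

## 3 Problem Setup

### 3.1 Model and lower-confidence step

We use the notation of [1]. The seller chooses inventory $\mathbf I\in\mathcal I\subseteq\prod_i[0,\overline I_i]$ at unit costs $\boldsymbol\gamma$, and a price $p\in\mathcal P=[\underline p,\overline p]$. Class $j$ has demand $D_j(p)$ equal to $a_j-b_jp$ plus noise, where $0<b_j\le\overline b_j$. Demand is non-negative throughout $\mathcal P$. The loss is $Q(\mathbf I,p)=\langle\boldsymbol\gamma,\mathbf I\rangle+\mathbb E\,g(\mathbf I,p,\mathbf D(p))$, where

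$$
g(\mathbf I,p,\mathbf D)=\min_{X\ge0}\Big\{\sum_{i,j}(C_{ij}-p)X_{ij}:\ \sum_jX_{ij}\le I_i,\ \sum_iX_{ij}\le D_j\Big\}.
$$

Suppose demands $\mathbf Y_1,\dots,\mathbf Y_t$ have been observed at prices $p_1,\dots,p_t$. OCSAA fits ridge regressions with features $\phi(p)=(1,-p)^\top$ and design matrix $V_t=\lambda I_2+\sum_s\phi(p_s)\phi(p_s)^\top$. It projects each estimated slope onto $[0,\overline b_j]$ to obtain $\widehat{\mathbf b}_t$. Define

$$
\widehat Q_t(\mathbf I,p)=\langle\boldsymbol\gamma,\mathbf I\rangle+\frac1t\sum_s g\big(\mathbf I,p,[\mathbf Y_s+\widehat{\mathbf b}_t(p_s-p)]_+\big),
\qquad
\Gamma_t(p)^2=\frac1t\sum_s\|\phi(p)-\phi(p_s)\|^2_{V_t^{-1}}.
$$

Up to an additive constant, the lower-confidence (LCB) step minimizes

$$
F_t(\mathbf I,p)=\widehat Q_t(\mathbf I,p)-L_0n\beta_t\Gamma_t(p).
$$

Here $L_0=\max_{i,j,p}|C_{ij}-p|$ and $\beta_t$ is the ridge confidence width. When the noise bound is zero, $\beta_t=\sqrt\lambda S$, where $S$ is a known bound on $\|(a_j,b_j)\|_2$.

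Proposition 1 of [1] reaches accuracy $\xi$ with $O(1+(\overline p-\underline p)L_t^{\rm price}/\xi)$ LPs, where

$$
L_t^{\rm price}=\sum_i\overline I_i+L_0\sum_j\overline b_j+L_0n\beta_t/\sqrt\lambda .
$$

### 3.2 Instances and complexity assumptions

A *noiseless box instance* has zero noise and $\mathcal I=\prod_i[0,\overline I_i]$. Its profit is $\Pi(p)=-\min_{\mathbf I}Q(\mathbf I,p)$. We may take $\boldsymbol\gamma=0$ by adding $\gamma_i$ to each $C_{ij}$. LP duality then gives $\Pi(p)=\min_{v\ge0}f(v,p)$, where

$$
f(v,p)=\sum_jD_j(p)v_j+\sum_i\overline I_i\max\Big\{0,\ \max_j\,(p-C_{ij}-v_j)\Big\}. \tag{1}
$$

A *basic instance* is a rational noiseless box instance with

$$
D_j(p)=1-p\ \text{ for all } j,\qquad \mathcal P=[5/8,7/8],\qquad \boldsymbol\gamma=0,\qquad \overline I_i\le1,\qquad C_{ij}\in[0,1].
$$

Basic instances satisfy all assumptions of [1]. A pair $(i,j)$ is an *arc* if $C_{ij}<1$. Unspecified pairs have cost $1$ and are never used. We write $q=p-3/4$, so $|q|\le1/8$. The *size* of an instance is its binary encoding length.

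The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. The strong version (SETH) states that no $\varepsilon>0$ admits $O(2^{(1-\varepsilon)N})$-time algorithms for $k$-SAT for all $k$ [12].

### 3.3 A simple example with two optimal prices

Take two classes. The first is served by a node of capacity $1$ at cost $15/32$. The second is served by a node of capacity $1/16$ at cost $3/4$. Then

$$
\Pi(p)=\Big(p-\frac{15}{32}\Big)(1-p)+\frac{q_+}{16}=\frac9{128}+\frac{|q|}{32}-q^2,
$$

which is maximized at $q=\pm1/64$. The well-supplied class contributes a concave parabola, and the scarce class contributes a convex kink. Section 5 reuses the same kinks at many different prices.

## 4 Algorithm: A Square-Root Oracle

Let $\mu$ and $\varsigma^2$ be the mean and variance of the past prices, and put $\overline z=L_0n\beta_t\sqrt{(V_t^{-1})_{22}}$. By Cauchy–Schwarz,

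$$
L_0n\beta_t\Gamma_t(p)=\overline z\sqrt{(p-\mu)^2+\varsigma^2}
=\max_{|z|\le\overline z}\Big\{z(p-\mu)+\varsigma\sqrt{\overline z^2-z^2}\Big\}.
$$

Thus the bonus acts like $z$ additional units sold at price $p$. Let $X^s$ be the allocation in scenario $s$, and let $\overline X=\frac1t\sum_{s,i,j}X^s_{ij}$. Minimizing $F_t$ amounts to maximizing

$$
\Phi=p(\overline X+z)-\langle\boldsymbol\gamma,\mathbf I\rangle-\frac1t\sum_{s,i,j}C_{ij}X^s_{ij}-\mu z+\varsigma\sqrt{\overline z^2-z^2}
$$

over feasible $(\mathbf I,p,X,z)$. Only the first term fails to be concave. Define

$$
U=\sum_i\overline I_i+2\overline z,\qquad
\alpha=\frac{p-\underline p}{\overline p-\underline p},\qquad
\alpha'=\frac{\overline X+z+\overline z}{U},
$$

$$
\Phi_u=\Phi-(\overline p-\underline p)\,U\Big(u-\frac{\alpha+\alpha'}2\Big)^2 .
$$

**Algorithm 1.**

1. Set $H=\big\lceil\sqrt{(\overline p-\underline p)L_t^{\rm price}/\xi}\,\big\rceil$.
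2. Split $\mathcal P$ wherever a translated demand $Y_{s,j}+\widehat b_{t,j}(p_s-p)$ changes sign.
3. On each subinterval, and for each $u\in\{0,1/H,\dots,1\}$, maximize $\Phi_u$ to accuracy $\xi/2$.
4. Return the action with the largest value found.

**Proposition 1 (Square-root oracle).** *Let $\mathcal I$ be a rational polytope. Algorithm 1 returns a $\xi$-minimizer of $F_t$. It solves at most $(tn+1)(H+1)$ concave maximization problems over polytopes of polynomial size.*

*Suppose each $\widehat b_{t,j}$ is additionally capped at $\min_{s:p_s<\overline p}Y_{s,j}/(\overline p-p_s)$. Then $H+1$ problems suffice, and the regret bound of [1] is unchanged.*

With the cap and the schedule $\xi=T^{-1/2}$ of [1], the number of convex programs per round falls from $\widetilde O(T^{1/2})$ to $\widetilde O(T^{1/4})$.

## 5 Lower-Bound Analysis

We state the main results first and then develop the construction. The notation $O_n(\cdot)$ hides factors that depend only on $n$.

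**Theorem 1 (Number of optimal prices).**

*(a) For all $n\ge2$ and $m\ge4n^2$, some basic instance has exactly $\lfloor m/(2n^2)\rfloor^{n-1}$ optimal prices.*

*(b) In every noiseless box instance, $\mathcal P$ splits into $O_n(m^{n-1})$ intervals on each of which $\Pi$ is convex or concave. Hence $\Pi$ has $O_n(m^{n-1})$ strict local maxima.*

**Theorem 2 (Complexity of one price).** *The following hold for basic instances.*

*(a) It is NP-hard to decide whether $\max_p\Pi(p)$ reaches a given rational threshold, even if every supply node has at most two arcs.*

*(b) For fixed $n$, this can be decided in time $\mathrm{size}^{O(n)}$. Under ETH, there is $c>0$ such that, for every sufficiently large fixed $n$, instances with at most $n$ classes cannot be decided in time $O(\mathrm{size}^{cn})$.*

*(c) Under SETH, for every $\varepsilon>0$, no algorithm finds a $\xi$-optimal price in time $\mathrm{poly}(\mathrm{size})\cdot\xi^{-1/2+\varepsilon}$.*

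**Corollary 1 (Hardness of the LCB step).** *With $\lambda$ part of the input, exact minimization of $F_t$ is NP-hard, and Theorem 2(c) applies to its additive minimization. Both statements hold at $t=2$, for a history generated by OCSAA, with $L_2^{\rm price}\le m+3n$.*

**Proof overview.** We work entirely in the dual (1). First, we identify a family of functions that basic instances can realize as dual objectives. Second, we build two gadgets in this family. An *anchor* penalizes the distance from the price to a prescribed set. A *reader* exposes information about the digits of a price in that set without changing profit. One anchor proves Theorem 1(a), and two anchors prove the hardness claims in Theorem 2(a,b). One anchor, together with a reader for each literal, proves Theorem 2(c).

**Lemma 1 (Network realization).** *Let $y_0=0$ and let*

$$
E(q,y)=-q^2-q\sum_{j=1}^Jy_j+\sum_{e=1}^R\varphi_e(u_e)+\kappa\sum_{c=1}^M\max\Big\{0,\max_{j\in A_c}(q-y_j)\Big\}
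$$

*have rational data, with $A_c\subseteq\{1,\dots,J\}$ and $0<\kappa\le1$. Assume that:*

- *each $u_e$ is $q-y_j$ or $y_j-y_{j'}$, with indices $j\ne j'$ in $\{0,\dots,J\}$;*
- *each $\varphi_e$ is convex and piecewise linear, with at most $W$ breakpoints, all in $[-1/8,1/8]$;*
- *all slopes of the $\varphi_e$ lie in $[-\omega,\omega]$, where $R\omega\le1/32$.*

*Then one can construct in polynomial time a constant $\Pi_0$ and a basic instance with $n=J+2$ and $m\le RW+M+J+1$ such that*

$$
\inf_{y\in\mathbb R^J}E(q,y)\ \le\ \Pi(3/4+q)-\Pi_0\ \le\min_{\|y\|_\infty\le1/8}E(q,y).
$$

*If $M=0$, every supply node has at most two arcs.*

*Sketch.* Each breakpoint becomes a small supply node. Private nodes correct the linear terms, and the common demand slope supplies the terms $-qy_j$.

**Constants and proof setup.** Fix a number of levels $K\ge1$, a base $B\ge2$, and the number $\Lambda$ of gadgets to be combined. Put

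$$
\Delta_k=\frac{(100KB)^{-k}}{2K\Lambda},\qquad \eta=\Delta_{K+1},\qquad r_k=2B\Delta_{k+1}=\frac{\Delta_k}{50K}.
$$

A *digit system* assigns to each level $k\in\{1,\dots,K\}$ and each $x\in\{0,\dots,B-1\}$ a digit

$$
d_k(x)=x\Delta_k-\epsilon_k(x),\qquad |\epsilon_k(x)|\le\eta .
$$

The system is *unperturbed* if all $\epsilon_k$ vanish. A word $\mathbf x=(x_1,\dots,x_K)$ has partial sums $s_\ell=\sum_{k\le\ell}d_k(x_k)$. Distinct digits of level $k$ are at least $\Delta_k/2$ apart. Since $|d_k|\le B\Delta_k$,

$$
|s_\ell-s_k|\le r_k\quad\text{and}\quad\eta\le r_k\qquad(0\le k\le\ell\le K). \tag{2}
$$

The *greedy word* of $q$ chooses $x_1,x_2,\dots$ in turn to minimize $|q-s_k|$, with any fixed rule for ties.

With $d$ ranging over the digits of level $k$, define

$$
\tau_k(u)=\max_d\Big\{du-\frac{d^2}2\Big\}=\frac{u^2-\min_d(u-d)^2}{2},
\qquad
\psi_k(u)=\max_d\Big\{du-\frac{d^2}2+\frac{\Delta_k}4|u-d|\Big\},
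$$

$$
Z_\ell(q,y)=-qy_\ell+\psi_\ell(y_\ell-y_{\ell-1})+\sum_{k<\ell}\tau_k(y_\ell-y_{k-1})+\sum_{k\le\ell}\tau_k(q-y_{k-1}).
$$

The reader has variables $y_1,\dots,y_K$, and the anchor has variables $y_1,\dots,y_{K-1}$. They are

$$
\mathsf R=\sum_{\ell\le K}Z_\ell,\qquad
\mathsf A=\sum_{\ell<K}Z_\ell+2\sum_{k\le K}\tau_k(q-y_{k-1})-q^2 .
$$

**Lemma 2 (Digit gadgets).**

*(i) If $s$ lists the partial sums of the greedy word of $q$, then $\mathsf R(q,s)=0$ and $\mathsf A(q,s)=-(q-s_K)^2$.*

*(ii) If $s$ lists the partial sums of any word with $|q-s_K|\le\eta$, then for all $y$,*

$$
\mathsf R(q,y)\ge\eta|y_K-s_K|,\qquad \mathsf A(q,y)\ge-(q-s_K)^2 .
$$

*(iii) One anchor plus $\Lambda-1$ readers, on separate variables and with arbitrary digit systems, satisfies the hypotheses of Lemma 1 with $R=\Lambda K(K+1)$ and $W=2B$. All partial sums lie in $[-1/8,1/8]$.*

*Sketch.* At the greedy word, the sums telescope. Near any word, the kink of $\psi_k$ outweighs the effect of all finer levels.

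**Proposition 2 (Prescribed optimal prices).** *Take $\Lambda=1$ and any rational digit system. Let $\mathcal S$ be the set of final sums $s_K$ of all words. Then $|\mathcal S|=B^K$. One can construct in polynomial time a basic instance with $n=K+1$ and $m\le2n^2B$, together with its optimal value, whose optimal prices are exactly $3/4+\mathcal S$. Every supply node has at most two arcs.*

*Sketch.* Realize a single anchor.

**Proposition 3 (Encoding a formula).** *Fix an integer $c\ge1$. Given a CNF formula with $N$ variables and $M$ clauses, one can construct in polynomial time a basic instance and a rational $\zeta>0$ with*

$$
\zeta^{-1/2}\le2^{(1+1/c)N}\,\mathrm{poly}(N,M).
$$

*Every $\zeta/2$-optimal price can be decoded in polynomial time into an assignment that satisfies the maximum number of clauses.*

*Sketch.* Words encode assignments. The reader for a literal has residual $q-y_K=\eta$ when the literal is true, and $0$ otherwise. One supply node per clause collects the largest residual among its literals.

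## 6 Discussion and Conclusion

The hardness results concern high accuracy, as they must, since an additive scheme exists. They do not affect the statistical guarantee of [1]. Corollary 1 uses a small ridge parameter of polynomial encoding length. Theorems 1 and 2 concern the benchmark action itself and involve no tuning parameter. We do not determine the best constant in the exponent of Theorem 2(b).

In the model of [1], a single price can have exponentially many optimal values, and finding one is NP-hard. The price grid can be replaced by a search with the square root as many points, and under SETH no further polynomial saving is possible.

## References

1. J. Xu, X. Wang, Y.-X. Wang, J. Jiang. Online pricing and allocation with demand learning and fulfillment cost. arXiv:2501.18049.
2. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming* 5, 1973.
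3. Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.
4. P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.
5. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.
6. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.
7. S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57, 1992.
8. A. Del Pia. Subdeterminants and concave integer quadratic programming. arXiv:1810.02763.
9. N. Sugishita, M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.
10. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
11. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.
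12. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
14. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
15. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## Appendix A: Proof Details

### A.1 Proof of Lemma 1

Create classes $0,1,\dots,J$ and one further class $*$. In (1), write $v_j=1/4+y_j$ for $1\le j\le J$. We will check below that $v_0$ may be set to $0$.

An arc with *offset* $\theta$ has cost $1/2+\theta$ if it enters a class $j\ge1$, and cost $3/4+\theta$ if it enters class $0$. In both cases

$$
p-C_{ij}-v_j=q-y_j-\theta .
$$

All offsets below lie in $[-1/2,1/8]$, so their costs lie in $[0,7/8]$.

**Nonlinear terms.** Write each $\varphi_e(u)$ as an affine function plus hinges $w(u-\theta)_+$ with $w>0$. The affine part has slope at most $\omega$ in absolute value, and the hinge weights sum to at most $2\omega$. Add supply nodes as follows.

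- For a hinge $w(q-y_j-\theta)_+$, add a node of capacity $w$ with an arc of offset $\theta$ to $j$. Its term in (1) equals the hinge.
- For each $A_c$, add a node of capacity $\kappa$ with arcs of offset $0$ to the classes in $A_c$. Its term equals the corresponding term of $E$.
- For a hinge $w(y_j-y_{j'}-\theta)_+$, add a node of capacity $w$. Give it an arc of offset $-3/8$ to $j$ and an arc of offset $\theta-3/8$ to $j'$.

A node of the last kind contributes

$$
w\max\{0,\ \tfrac38+q-y_j,\ \tfrac38+q-y_{j'}-\theta\}\ \ge\ w(\tfrac38+q-y_j)+w(y_j-y_{j'}-\theta)_+ ,
$$

with equality when $|y_j|\le1/8$.

Only hinge nodes serve class $0$, and their total capacity is at most $2R\omega\le1/16<1-p$. The demand constraint of class $0$ is therefore redundant, so we may set $v_0=0$.

**Affine terms.** Note that $y_j-y_{j'}=(q-y_{j'})-(q-y_j)$. The part of $\sum_e\varphi_e$ still to be supplied is therefore a constant plus $\sum_{j=0}^J\nu_j(q-y_j)$. The affine parts of the $\varphi_e$ contribute at most $2R\omega$ to $\sum_j|\nu_j|$. Cancelling the extra terms $w(q-y_j)$ contributes at most another $2R\omega$. Hence $\sum_j|\nu_j|\le1/8$.

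Give each class $j\ge1$ a private node of capacity $1/4+\nu_j$ and cost $0$. Together with the demand term of class $j$, it contributes

$$
(\tfrac14-q)(\tfrac14+y_j)+(\tfrac14+\nu_j)(\tfrac12+q-y_j)_+\ \ge\ \tfrac3{16}+\tfrac{\nu_j}2-qy_j+\nu_j(q-y_j),
$$

again with equality when $|y_j|\le1/8$.

Serve class $*$ by one private node of capacity $1$ and cost $1/2+\nu_0\le p$. This separate component earns

$$
(\tfrac14+q-\nu_0)(\tfrac14-q)=\tfrac1{16}-\tfrac{\nu_0}4+\nu_0q-q^2 .
$$

Sum all contributions and collect the constants in $\Pi_0$. The total is at least $\Pi_0+E(q,y)$ for every feasible $y$. Every $y$ with $\|y\|_\infty\le1/8$ is feasible and gives equality. Minimizing over $y$ proves both bounds. ∎

### A.2 Proof of Lemma 2

Write $d_k=s_k-s_{k-1}$ for the digits of the word under consideration.

**(i)** Distinct digits $d,d'$ of level $k$ satisfy $(d-d')^2/2\ge\Delta_k|d-d'|/4$. Hence $\psi_k(d)=d^2/2$ at every digit $d$.

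For $k<\ell$, (2) shows that $s_\ell-s_{k-1}$ is within $r_k<\Delta_k/4$ of $d_k$, so $d_k$ is its nearest digit. By the greedy choice, $d_k$ is also a nearest digit to $q-s_{k-1}$. Therefore

$$
\tau_k(s_\ell-s_{k-1})=\frac{(s_\ell-s_{k-1})^2-(s_\ell-s_k)^2}2,\qquad
\tau_k(q-s_{k-1})=\frac{(q-s_{k-1})^2-(q-s_k)^2}2 .
$$

Both sums telescope, which gives

$$
Z_\ell(q,s)=-qs_\ell+\frac{s_\ell^2}2+\frac{q^2-(q-s_\ell)^2}2=0 .
$$

The remaining terms of $\mathsf A$ sum to $-(q-s_K)^2$.

**(ii)** Put $\delta_i=y_i-y_{i-1}-d_i$, so that $y_\ell-s_\ell=\sum_{i\le\ell}\delta_i$. Expanding gives

$$
\sum_{k\le\ell}(2d_ky_{k-1}+d_k^2)=s_\ell^2+2\sum_{i<\ell}(s_\ell-s_i)\delta_i. \tag{3}
$$

Bound each maximum at level $k$ from below by selecting the digit $d_k$. Using (3),

$$
\begin{aligned}
Z_\ell&\ge\frac{\Delta_\ell}4|\delta_\ell|-qy_\ell+s_\ell(y_\ell+q)-s_\ell^2-2\sum_{i<\ell}(s_\ell-s_i)\delta_i\\
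&=\frac{\Delta_\ell}4|\delta_\ell|-\sum_{i\le\ell}(q+s_\ell-2s_i)\delta_i .
\end{aligned}
$$

By (2),

$$
|q+s_\ell-2s_i|\le|q-s_K|+|s_K-s_i|+|s_\ell-s_i|\le3r_i .
$$

Thus, for $K'\in\{K-1,K\}$,

$$
\sum_{\ell\le K'}Z_\ell\ \ge\sum_{i\le K'}\Big(\frac{\Delta_i}4-3Kr_i\Big)|\delta_i|\ \ge\sum_{i\le K'}\frac{\Delta_i}8|\delta_i|. \tag{4}
$$

Since $\Delta_i/8\ge\eta$, the case $K'=K$ proves the bound for $\mathsf R$. For the anchor, (3) gives

$$
2\sum_{k\le K}\tau_k(q-y_{k-1})-q^2\ \ge\ -(q-s_K)^2-\sum_{i<K}2r_i|\delta_i| .
$$

Add (4) with $K'=K-1$ and use $2r_i\le\Delta_i/8$.

**(iii)** Each gadget has $K(K+1)\le2K^2$ convex terms, counting $2\tau_k$ as two. Each term is a maximum of at most $2B$ lines, with slopes bounded in absolute value by $2B\Delta_1=r_0$.

In each term, the line of largest slope is already maximal at the largest digit. Likewise, the line of smallest slope is maximal at the smallest digit. All breakpoints therefore lie in $[-r_0,r_0]$, as do all partial sums by (2).

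Finally, $r_0=1/(100K^2\Lambda)$, so $Rr_0\le1/50$. ∎

### A.3 Proof of Proposition 2

Two words that first differ at level $k$ have final sums at least $\Delta_k/2-2r_k>0$ apart. Hence $|\mathcal S|=B^K$.

Apply Lemma 1 to $E=\mathsf A$. This gives $n=K+1$ and $m\le2BK(K+1)+K\le2n^2B$. By Lemma 2(i),

$$
\Pi(3/4+q)\le\Pi_0-\operatorname{dist}(q,\mathcal S)^2\qquad\text{for all }|q|\le1/8 .
$$

By Lemma 2(ii), $\Pi(3/4+q)\ge\Pi_0$ for $q\in\mathcal S$. ∎

### A.4 Proof of Proposition 3

**Construction.** Set

$$
h=\lceil c\log_2(100N)\rceil,\qquad B=2^h,\qquad K=\lceil N/h\rceil,\qquad \Lambda=2N+1 .
$$

Split the variables into $K$ blocks of $h$, padding the last block with dummy variables. Words now encode assignments. Let $\operatorname{sat}(\mathbf x)$ be the number of clauses that $\mathbf x$ satisfies.

Use one anchor with the unperturbed system, and denote its partial sums by $s_k(\mathbf x)$. For each literal $\chi$, add a reader $\mathsf R^\chi$ with variables $y^\chi$. Its digit system has $\epsilon_k(x)=\eta$ if the variable of $\chi$ lies in block $k$ and $x$ makes $\chi$ true. All its other perturbations are zero. For every word,

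$$
|s_k^\chi(\mathbf x)-s_k(\mathbf x)|\le\eta,\qquad
s_K^\chi(\mathbf x)=s_K(\mathbf x)-\eta\,\mathbf 1[\chi\text{ is true under }\mathbf x]. \tag{5}
$$

Put $\kappa=\eta/(4M^2)$ and $\zeta=\kappa\eta$. Apply Lemma 1 to

$$
E=\mathsf A+\sum_\chi\mathsf R^\chi+\kappa\sum_{\text{clauses }A}\max\Big\{0,\max_{\chi\in A}(q-y_K^\chi)\Big\}.
$$

For fixed $c$, the instance has polynomial size. Also $\log_2(100K)\le h/c$ and $(K+1)h\le N+2h$. Therefore

$$
\zeta^{-1/2}=2M/\eta\le4MK\Lambda\cdot2^{(1+1/c)(N+2h)},
$$

which is the stated bound on $\zeta$.

**Profit at a word.** Let $q=s_K(\mathbf x)$. For arbitrary $y$, put $e^\chi=y_K^\chi-s_K^\chi(\mathbf x)$. By (5) and Lemma 2(ii), $\mathsf A\ge0$ and $\mathsf R^\chi\ge\eta|e^\chi|$.

A clause with a true literal $\chi$ contributes at least $\kappa(\eta-|e^\chi|)$, and every other clause contributes at least $0$. Since $\kappa M\le\eta$, the readers absorb all error terms. Hence

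$$
\Pi(3/4+s_K(\mathbf x))\ge\Pi_0+\zeta\operatorname{sat}(\mathbf x). \tag{6}
$$

**Profit at an arbitrary price.** Let $\mathbf x$ be the greedy word of $q$ in the unperturbed system. Write $s_k$ for its partial sums, and put $\rho=|q-s_K|$. Fix a literal $\chi$. Let $\mathbf x'$ be the greedy word of $q$ in the system of $\chi$, with partial sums $s'_k$. We claim that

$$
q-s'_K\le2\rho+\eta\,\mathbf 1[\chi\text{ is true under }\mathbf x]. \tag{7}
$$

If $\mathbf x'=\mathbf x$, this follows from (5). Otherwise, let $k$ be the first level at which the words differ. The perturbed system could have chosen $x_k$, so (5) gives

$$
|q-s_k'|\le|q-s_k|+\eta .
$$

Also $|s_k-s_k'|\ge\Delta_k-\eta$. The triangle inequality then gives $|q-s_k|\ge\Delta_k/2-\eta$. By (2), $\rho\ge\Delta_k/2-2r_k\ge3r_k$, and so

$$
|q-s_K'|\le|q-s_k|+\eta+r_k\le\rho+3r_k\le2\rho .
$$

This proves (7).

Evaluate every gadget at its own greedy partial sums. Lemma 1, Lemma 2(i) and (7) yield

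$$
\Pi(3/4+q)-\Pi_0\le-\rho^2+2\kappa M\rho+\zeta\operatorname{sat}(\mathbf x)\le\frac\zeta4+\zeta\operatorname{sat}(\mathbf x), \tag{8}
$$

where we used $\kappa^2M^2=\zeta/4$.

If the price is $\zeta/2$-optimal, (6) and (8) give $\operatorname{sat}(\mathbf x)\ge\max\operatorname{sat}-3/4$. Since $\operatorname{sat}$ is integer-valued, the greedy word is an optimal assignment. ∎

### A.5 Proof of Theorem 1

For (a), apply Proposition 2 with $K=n-1$ and $B=\lfloor m/(2n^2)\rfloor$. Then add supply nodes without arcs until there are $m$. We prove (b) in three steps.

**Monotonicity.** We use the lattice argument of Topkis [11]. The function $f$ in (1) is submodular in $(v,p)$. Indeed, $-b_jpv_j$ is submodular. Each supply term is a positive multiple of

$$
p+\max\{-p,\ \max_j(-C_{ij}-v_j)\},
$$

and a maximum of decreasing functions of single coordinates is submodular.

The minimizers of $f(\cdot,p)$ over $v\ge0$ thus form a non-empty closed lattice, which has a least element $v(p)$. For $p<p'$, write $v=v(p)$ and $v'=v(p')$. Then

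$$
f(v\wedge v',p)+f(v\vee v',p')\le f(v,p)+f(v',p').
$$

Hence $v\wedge v'$ is a minimizer at $p$, so $v(p)\le v(p')$.

**Forests.** Consider the hyperplanes

$$
v_j=0,\qquad v_j=p-C_{ij},\qquad v_j-v_{j'}=C_{ij'}-C_{ij}.
$$

The point $v(p)$ is a vertex of their arrangement. Otherwise $f$ would be affine on a feasible segment centered at $v(p)$. Both ends would then be minimizers, which is impossible for the least minimizer.

It follows that $v(p)$ is determined by a forest on the classes. Its edges are equations of the third kind, and each tree has one root equation of the first or second kind. There are $O_n(m^n)$ such labelled forests.

Each forest defines an affine map $\widetilde v(p)$. Call a coordinate *resting* if it is constant and *moving* if it has slope $1$. Each function $f(\widetilde v(p),p)$ is piecewise quadratic. So, apart from finitely many points, $\mathcal P$ splits into finitely many pieces on which $v$ equals one $\widetilde v$ and

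$$
\Pi''=-2\sum_{j\text{ moving}}b_j\le0 .
$$

**Counting.** A forest whose coordinates all rest has only roots $v_j=0$ and at most $n-1$ edges. These forests give $O_n(m^{n-1})$ constant vectors. By monotonicity, $v(p)$ equals each such vector on an interval. On that interval $\Pi=f(v,\cdot)$ is convex. Cut $\mathcal P$ at the ends of these intervals.

The function $\Pi$ is continuous, because the LP value is Lipschitz in price and demand. It remains to count the points $p_0$ outside the closures of these intervals at which $\Pi'$ jumps upward.

Let $\widetilde v$ be the map used just to the left of $p_0$. It has a moving coordinate, and it stays feasible to the right of $p_0$. The function $f(\widetilde v(p),p)$ equals $\Pi$ on the left and bounds it from above on the right. It must therefore have a kink at $p_0$ as well.

Such a kink requires a tie, in the maximum of some supply node $i$, between a term of slope $1$ and a term of slope $0$. The term of slope $1$ belongs to a resting class $j$. The tree of $j$ has at most $n-1$ vertices, so $w=\widetilde v_j$ is a sum of at most $n-2$ cost differences. The tie takes one of two forms:

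$$
p_0=w+C_{ij},\qquad\text{or}\qquad v_{j'}(p_0-)=w+C_{ij}-C_{ij'}\ \text{ for a moving class }j'.
$$

There are $O_n(m^{n-1})$ possible right-hand sides. In the second form, $v_{j'}$ approaches the right-hand side strictly from below. A non-decreasing function can do this at only one point for a given value. Hence there are $O_n(m^{n-1})$ points $p_0$.

Cut at these points too. On every resulting interval, $\Pi$ is convex or concave, so its interior contains at most one strict local maximum. ∎

### A.6 Proof of Theorem 2

**A zero-sum reduction.** Suppose we are given $K$ lists of $B$ integers. We must decide whether one entry can be chosen from each list so that the chosen entries sum to zero.

Take $\Lambda=1$. Scale all entries by a common positive factor into $[-\eta,\eta]$, and use list $k$ as the perturbation $\epsilon_k$. Apply Proposition 2 to this system and to the unperturbed system. Take the disjoint union of the two networks, which has $2K+2$ classes.

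Profits add. The union therefore reaches the sum of the two optimal values exactly when the networks share an optimal price.

The unperturbed final sums are distinct integer multiples of $\Delta_K$. The total perturbation of a word is at most $K\eta<\Delta_K$ in absolute value. So a shared optimal price exists exactly when $\sum_k\epsilon_k(x_k)=0$ for some word.

**(a)** Partition is the case $B=2$, with lists $\{z_k,-z_k\}$.

**(b)** By Section A.5, $\Pi$ is the lower envelope of $O_n(m^n)$ functions $f(\widetilde v(p),p)$, each restricted to the interval where $\widetilde v(p)\ge0$. Each function has at most $m+1$ quadratic pieces. Checking all endpoints, crossings and stationary points takes time $\mathrm{size}^{O(n)}$.

For the lower bound we use the block reduction of Pătraşcu and Williams [14]. By sparsification [13] and the standard linear-size reduction from 3-SAT, ETH gives a constant $c_0>0$ such that 1-in-3-SAT has no $2^{c_0N}\mathrm{poly}(N)$-time algorithm.

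For large $n$, split the variables into $K=\lfloor n/2\rfloor-1\ge n/3$ blocks of equal size, padding if necessary. For each assignment to a block, list the base-4 integer whose $r$th digit counts the literals of clause $r$ that this assignment makes true. Subtract the all-ones number from every entry of the first list. Each clause has three literals, so no carries occur. A zero sum is therefore exactly a 1-in-3 assignment.

The pricing instance has size at most $2^{3N/n}\mathrm{poly}(N)$, and it is built in time polynomial in that bound. For $c=c_0/3$ and large $n$, an $O(\mathrm{size}^{cn})$ algorithm would contradict the choice of $c_0$.

**(c)** We may assume $\varepsilon<1/2$. Apply Proposition 3 with $c\ge1/\varepsilon$, and take $\xi=\zeta/2$. The supposed algorithm would decide satisfiability in time

$$
2^{(1+\varepsilon)(1-2\varepsilon)N}\mathrm{poly}(N,M)\le2^{(1-\varepsilon)N}\mathrm{poly}(N,M),
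$$

which contradicts SETH. ∎

### A.7 Proof of Corollary 1

Run OCSAA on the instance of Proposition 3, with noise bound zero and

$$
S=2,\qquad \overline b_j=1,\qquad \lambda=\big(\zeta/(64n)\big)^2,\qquad p_1=5/8 .
$$

Then $\beta_t=2\sqrt\lambda$ and $L_0\le1$, so $L_t^{\rm price}\le m+3n$.

After one round, the ridge estimate is a positive multiple of $\phi(p_1)$. Its slope coordinate is negative and is projected to $0$. The plug-in profit is then non-decreasing in $p$, and the bonus is strictly increasing. Hence OCSAA chooses $p_2=7/8$.

For $p\in\mathcal P$ and $s\in\{1,2\}$, the vector $\phi(p)-\phi(p_s)$ equals $\phi(p_1)-\phi(p_2)$ times a scalar in $[-1,1]$. Since $\|\phi(p_s)\|_{V_2^{-1}}\le1$, we obtain $\Gamma_2(p)\le2$. The bonus is thus at most $4n\sqrt\lambda$.

Lemma 4 of [1] states that, whenever all ridge errors have $V_t$-norm at most $\beta_t$, the objective $\widehat Q_t$ differs from its true-slope version by at most the bonus. Without noise, the ridge error is $-\lambda V_t^{-1}(1,1)^\top$. Its $V_t$-norm is at most $\sqrt{2\lambda}\le\beta_t$, and the true-slope version is $Q$ itself. Consequently

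$$
|F_2-Q|\le8n\sqrt\lambda=\zeta/8
$$

at every action. Any $\zeta/4$-minimizer of $F_2$ therefore has a $\zeta/2$-optimal price. Proposition 3 and the calculation in Section A.6(c) give both claims. ∎

### A.8 Proof of Proposition 1

There are at most $tn+1$ subintervals. On each of them, every clipped demand is affine in $p$. The feasible set of $(\mathbf I,p,X,z)$ is then a polytope of polynomial size.

The product $p(\overline X+z)$ equals $(\overline p-\underline p)U\alpha\alpha'$ plus an affine function. Moreover,

$$
\alpha\alpha'-\Big(u-\frac{\alpha+\alpha'}2\Big)^2=u(\alpha+\alpha')-u^2-\frac{(\alpha-\alpha')^2}4 .
$$

Hence $\Phi_u$ is concave. The ellipsoid method [15] maximizes it to accuracy $\xi/2$ in time polynomial in the size and $\log(1/\xi)$, under the arithmetic conventions of [1].

We have $\Phi_u\le\Phi$ for every $u$. Also $\alpha,\alpha'\in[0,1]$, and $U\le2L_t^{\rm price}$ because $(V_t^{-1})_{22}\le1/\lambda$. At a maximizer of $\Phi$, the grid point nearest to $(\alpha+\alpha')/2$ therefore loses at most

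$$
\frac{(\overline p-\underline p)U}{4H^2}\le\frac\xi2 .
$$

Adding the solver error shows that the returned action is $\xi$-optimal.

Finally, non-negative demand at $\overline p$ gives $Y_{s,j}+b_j(p_s-\overline p)\ge0$, so the true slope respects the additional cap. The analysis in [1] uses only two facts about the projection interval: it contains $b_j$, and it lies in $[0,\overline b_j]$. Both remain true, so the regret bound is unchanged. With the cap, every translated demand is non-negative on all of $\mathcal P$, and one subinterval suffices. ∎
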